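# The exact price of an analytic classifier in positive-unlabeled learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a classifier can be learned from positive and unlabeled (PU) data without solving an optimization problem. Kwon et al. (2019) gave such a classifier, which compares two kernel sums. However, its convergence rate requires smooth densities and deteriorates with the dimension. We determine the best rate that any rule of this kind can guarantee without such assumptions. Let $n$ be the smaller sample size, and take as benchmark the best kernel classifier with angular margin $\arcsin(1/r)$, where $r\ge2$. The optimal excess risk is $n^{-1/(r^2+1)}$ up to logarithmic factors, whereas empirical risk minimization attains $n^{-1/2}$. The optimal rate is achieved, in every dimension, by the classifier of Kwon et al. with a random hashing kernel. The matching lower bound allows asymmetric, signed, unbounded and random kernels. It persists with unlimited unlabeled data and also covers supervised Parzen window rules. Finally, we show that randomness is necessary: a deterministic rule has no dimension-free rate at all.

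## 1 Introduction

In many classification problems, examples of only one class can be confirmed, while unlabeled examples are easy to collect. Positive-unlabeled (PU) learning builds a classifier from these two sources (Denis et al., 2005; Elkan and Noto, 2008).

Most methods with guarantees minimize an empirical risk. du Plessis et al. (2014, 2015) rewrote the risk so that it can be estimated without negative examples. Niu et al. (2016) and Kiryo et al. (2017) bounded the estimation error of such minimizers. For a ball in a reproducing kernel Hilbert space (RKHS), these bounds are of order $n^{-1/2}$ in every dimension.

Kwon et al. (2019), building on Sriperumbudur et al. (2012), removed the optimization step. On the unit ball of an RKHS with a normalized kernel the hinge loss is linear, so its minimizer is proportional to a difference of two kernel means. They called its sign the weighted maximum mean discrepancy (WMMD) classifier. It competes with the unit ball at rate $n^{-1/2}$, but the unit ball may contain no function of small hinge risk. Their vanishing excess risk bound instead assumes Hölder densities, and its exponent tends to zero as the dimension grows.

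This leaves open what the closed form costs. With a well-chosen kernel, can it compete with a ball of radius $r>1$ for every distribution, and at what rate? Long and Servedio (2022) showed that the mean classifier with the linear kernel can fail on separable data, but this does not rule out other kernels.

In this paper, we answer the question for all *additive* classifiers, which threshold a sum with one term per observation. The worst-case excess risks over classifiers with angular margin $\arcsin(1/r)$ are as follows.

| Learning rule | Dimension-free excess risk |
|---|---|
| Best deterministic additive classifier | bounded away from zero |
| Best randomized additive classifier | $n^{-1/(r^2+1)}$, up to logarithms |
| Empirical risk minimization (standard) | $O_r(n^{-1/2})$ |

Our contributions are the following.

- We construct a random kernel with which the WMMD classifier attains the rate $n^{-1/(r^2+1)}$, up to logarithms, for every distribution (Theorem 1).
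- We prove that no additive classifier has a better exponent (Theorem 2). For separable data and the RKHS ball of radius $r$, the optimal exponent is $(1+o(1))/r^2$ as $r$ grows (Corollary 2).
- We prove that no deterministic additive classifier has a dimension-free rate (Theorem 3).

## 2 Preliminaries

In this section, we fix the setting, the class of learning rules and the benchmark. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Problem settings of PU learning

Let $(X,Y)\in\mathcal X\times\{\pm1\}$ have distribution $P$. Write $P_+$ and $P_-$ for the class-conditional distributions, $P_X$ for the marginal, and $\pi_+=P(Y=1)$ for the class-prior, which is known. We observe two independent i.i.d. samples: $\mathcal X_{\rm p}=(x_i^{\rm p})_{i\le n_{\rm p}}$ from $P_+$, and $\mathcal X_{\rm u}=(x_i^{\rm u})_{i\le n_{\rm u}}$ from $P_X$. Their empirical distributions are $\hat P_+$ and $\hat P_X$. The risk of a classifier is $R(h)=P(h(X)\ne Y)$, and $R_{\rm B}$ is the Bayes risk.

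A *normalized kernel* is a measurable reproducing kernel $k$ with $k(x,x)=1$ whose RKHS $\mathcal H_k$ is separable. Examples are the Gaussian kernel and the linear kernel on the sphere $\mathbb S^{d-1}$. We write $k_x=k(\cdot,x)$, and $\mathcal H_{k,r}$ for the closed ball of radius $r$.

### 2.2 WMMD classifier and additive classifiers

The WMMD classifier with kernel $K$ labels a point $z$ positive if and only if
$$
\frac{2\pi_+}{n_{\rm p}}\sum_{i=1}^{n_{\rm p}}K(z,x_i^{\rm p})>\frac1{n_{\rm u}}\sum_{i=1}^{n_{\rm u}}K(z,x_i^{\rm u}).\tag{1}
$$
Our lower bounds use only the additive structure of this rule.

**Definition 1 (Additive classifiers).** A classifier $\hat h$ is *P-additive* if
$$
\hat h(z)=+1\iff\sum_{i=1}^{n_{\rm p}}a(z,x_i^{\rm p})>T(z,\mathcal X_{\rm u}),
$$
and *U-additive* if
$$
\hat h(z)=+1\iff\sum_{i=1}^{n_{\rm u}}a(z,x_i^{\rm u})<T(z,\mathcal X_{\rm p}).
$$
Here $a$ and $T$ are arbitrary real measurable functions. They may depend on the sample sizes, the class-prior, the benchmark, and a random seed independent of the data. The classifier is *deterministic* if it uses no seed, and *additive* if it has both forms.

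Rule (1) is additive for every real function $K$. The definition imposes no symmetry, positivity, boundedness or continuity, and the threshold may process the other sample in any way.

### 2.3 Margin risk in RKHS

Fix $r\ge2$ and put $\gamma=\arcsin(1/r)\le\pi/6$. Let
$$
\mathrm{Cap}_r(x)=\{v\in\mathcal H_k:\|v\|\le1,\ \langle v,k_x\rangle>\cos\gamma\}.
$$
In dimension at least two, this is the convex hull of the unit vectors at angle less than $\gamma$ from $k_x$. A pair $(f,b)\in\mathcal H_k\times\mathbb R$ *classifies $(x,y)$ with margin* if $y(\langle f,v\rangle+b)>0$ for all $v\in\mathrm{Cap}_r(x)$. Let $R_r(f,b)$ be the probability that this fails for $(X,Y)$. Our benchmark is
$$
R_r^*=\inf_{f,b}R_r(f,b).
$$

If $\|f\|\le r$ and $yf(x)\ge1$, the angle between $yf$ and $k_x$ is at most $\pi/2-\gamma$. Then $(f,0)$ classifies $(x,y)$ with margin. Hence
$$
R_r^*\le\inf_{f\in\mathcal H_{k,r}}P(Yf(X)<1).\tag{2}
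$$

Empirical risk minimization competes with $R_r^*$ at the usual rate. If $|b|\ge\|f\|$, a constant classifier does at least as well as $(f,b)$. Otherwise, rescale to $\|f\|=1/(1-\cos\gamma)$; every point classified with margin then has $y(f(x)+b)\ge1$. Now minimize the unbiased PU estimate of the risk for the loss $\min\{1,(1-t)_+\}$ over $\|f\|,|b|\le1/(1-\cos\gamma)$. The standard Rademacher bound gives expected risk at most $R_r^*+O_r((n_{\rm p}\wedge n_{\rm u})^{-1/2})$ (Bartlett and Mendelson, 2002; Niu et al., 2016).

## 3 WMMD classifier with a hashing kernel

In this section, we show that rule (1) competes with $R_r^*$ once $k$ is replaced by a suitable random kernel.

### 3.1 An analytic classifier via Gaussian hashing

Let $(e_i)$ be an orthonormal basis of $\mathcal H_k$, and let $\xi_{ji}$ be independent standard normal variables. For $j=1,\dots,M$, put $G_j(v)=\sum_i\xi_{ji}\langle v,e_i\rangle$. For each $v$ the series converges almost surely, and we set it to zero where it does not. Define
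$$
J(x)=\arg\max_{j\le M}G_j(k_x),\qquad K_M(x,x')=\mathbf 1\{J(x)=J(x')\},
$$
with ties resolved by the smallest index. The map $J$ is a standard locality-sensitive hash (see Section 5).

The *hashed WMMD classifier* $\hat h_M$ is rule (1) with $K=K_M$. It is trained in one pass, by counting the points of each sample in each of the $M$ cells. For the linear kernel, hashing a point takes $O(Md)$ operations. As in Kwon et al. (2019), the ratio of the two kernel means is a score that does not depend on $\pi_+$.

The following lemma says that the cell of a point reveals its label under any large-margin classifier. It is proved in Appendix A.1.

**Lemma 1 (Approximation error of Gaussian hashing).** *Let $r\ge2$, $M\ge3$ and $\delta_M=15(\ln M)^2M^{-1/(r^2-1)}$. For every $(f,b)$, there are labels $\ell_1,\dots,\ell_M$, determined by $(f,b)$ and $G_1,\dots,G_M$, such that*
$$
\Pr(\ell_{J(x)}\ne y)\le\delta_M
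$$
*for every $(x,y)$ that $(f,b)$ classifies with margin.*

### 3.2 Dimension-free excess risk bound

Adding the estimation error gives the following theorem, proved in Appendix A.2.

**Theorem 1 (Excess risk of the hashed WMMD classifier).** *Let $n=n_{\rm p}\wedge n_{\rm u}$. For every normalized kernel, every distribution, every $r\ge2$ and every $M\ge3$,*
$$
\mathbb ER(\hat h_M)\le\min\Big\{R_r^*+\delta_M+\sqrt{5M/n},\ \ 2R_r^*+2\delta_M+15M/n\Big\}.
$$
*In particular, the following hold for $n\ge4$.*

*(a) If $M=\lceil n^{(r^2-1)/(r^2+1)}\rceil$, then $\mathbb ER(\hat h_M)-R_r^*\le Cn^{-1/(r^2+1)}\ln^2n$.*

*(b) If $R_r^*=0$ and $M=\lceil n^{1-1/r^2}\rceil$, then $\mathbb ER(\hat h_M)\le Cn^{-1/r^2}\ln^2n$.*

The theorem assumes no density, smoothness or noise condition, and the input space may be infinite-dimensional.

## 4 Lower bounds for additive classifiers

In this section, we show that the exponent in Theorem 1(a) is optimal and that its randomization cannot be removed. Throughout, $n$ is the size of the sample in which the classifier is additive: $n=n_{\rm p}$ for a P-additive classifier and $n=n_{\rm u}$ for a U-additive one. The other sample size is arbitrary.

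### 4.1 The exact exponent

The next theorem is our main result. It is proved in Appendices B.1 and B.2.

**Theorem 2 (Lower bound for every additive classifier).** *Let $r\ge2$, $n\ge C$ and $d\ge C\ln^3n$. Take the linear kernel on $\mathcal X=\mathbb S^{d-1}$, and let $\pi_+=1/2$.*

*(a) For every P-additive or U-additive classifier $\hat h$, there is a distribution with*
$$
\mathbb ER(\hat h)-R_r^*\ge c\,n^{-1/(r^2+1)}\ln^{-4}n.
$$

*(b) For every P-additive classifier $\hat h$, there is a distribution with $R_r^*=0$ and*
$$
\mathbb ER(\hat h)\ge c\,n^{-1/(r^2-1)}\ln^{-4}n.
$$

The proof allows the learner two further advantages. A P-additive threshold may depend on $P_X$ itself. A U-additive summand may depend on the true label of $x_i^{\rm u}$. Part (a) therefore also applies to every supervised rule $\mathrm{sign}\sum_iy_iK(z,x_i)$ with $K$ chosen independently of the data.

The hard distributions set a uniform class against a class tilted in a random direction. For a fixed test point, the summand has to reveal which class is which. Its large values can lie at one of two scales.

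- If they lie on a set of measure above roughly $1/M$, a heavy atom can land there and reverse the vote. Gaussian noise stability shows that this has probability at least about $M^{-\tan^2\gamma}=M^{-1/(r^2-1)}$.
- If they lie on a smaller set, only about $n/M$ observations matter. A label bias of order $\sqrt{M/n}$ is then lost in sampling noise.

These are the two terms of Theorem 1. Combining the two theorems gives the optimal rate.

**Corollary 1 (Minimax rate of additive classifiers).** *Let $r\ge2$ and $n=n_{\rm p}\wedge n_{\rm u}\ge C$. With $k$ ranging over normalized kernels and $\hat h$ over additive classifiers,*
$$
c\,n^{-\frac1{r^2+1}}\ln^{-4}n\ \le\ \sup_k\,\inf_{\hat h}\,\sup_P\big\{\mathbb ER(\hat h)-R_r^*\big\}\ \le\ Cn^{-\frac1{r^2+1}}\ln^2n.
$$

For fixed $r$, excess risk $\varepsilon$ thus takes $\varepsilon^{-(r^2+1)+o(1)}$ examples of each kind with an additive classifier, against $O_r(\varepsilon^{-2})$ with optimization.

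### 4.2 Closed balls in RKHS

We next state the consequence for the hypothesis space and the loss used by Kwon et al. (2019). Call a distribution *$(k,r)$-separable* if some $f\in\mathcal H_{k,r}$ has hinge risk zero. By (2) and Theorem 1(b), the hashed WMMD classifier learns all such distributions with exponent $1/r^2$. The converse is proved in Appendix B.3.

**Corollary 2 (Lower bound for RKHS balls).** *Let $r\ge5$, let $n=n_{\rm p}$ be large enough in terms of $r$, and let $\mathcal X=\mathbb S^{d-1}$ with $d\ge C\ln^3n$. Every P-additive classifier has $\mathbb ER(\hat h)\ge c\,n^{-\alpha}\ln^{-4}n$ on some $(k,r)$-separable distribution, where*

- *$\alpha=1/((r-2)^2-1)$ for $k(x,x')=(1+(r-1)\langle x,x'\rangle)/r$;*
- *$\alpha=1/(r^2/e-4)$ for the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|^2/2)$.*

Thus the best exponent valid for all normalized kernels is $(1+o(1))/r^2$. For the Gaussian kernel it is of order $1/r^2$.

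### 4.3 Necessity of randomization

Radial kernels fail on a simple example. Let $P_+$ be uniform on $d-1$ standard basis vectors, let $P_-$ sit on the remaining one, and let $\pi_+\le1/2$. An unseen positive point is equidistant from all observations. So rule (1), with any nonnegative radial kernel and any data-driven bandwidth, labels it negative. Its error is at least $\pi_+-o(1)$ as $d\to\infty$, although $R_2^*=0$ for the linear kernel.

No deterministic choice of summand avoids a failure of this kind, as we prove in Appendix B.4.

**Theorem 3 (Deterministic additive classifiers have no rate).** *For every $n$ there is $d_0(n)$ with the following property. Take the linear kernel on $\mathbb S^{d-1}$ with $d\ge d_0(n)$, and let $r\ge2$ and $\pi_+=1/2$. Every deterministic P-additive or U-additive classifier has $\mathbb ER(\hat h)-R_r^*\ge1/112$ on some distribution.*

## 5 Related work

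**Mean classifiers:** Kernel rules and histogram rules are classical (Devroye et al., 1996), and our estimation bound is the usual histogram argument. van Rooyen et al. (2015) derived the mean classifier from the linear loss. Balcan and Blum (2006) gave conditions on a similarity function and a distribution under which averaging succeeds. The closest results to ours are the upper bounds of Kwon et al. (2019) and the counterexample of Long and Servedio (2022). We know of no earlier minimax rate over all choices of kernel.

**Lower bounds for restricted learners:** Daniely et al. (2014) bounded the approximation ratio of kernel-based convex learners for large-margin halfspaces. Dagan and Feldman (2020) proved a stretched-exponential lower bound for non-adaptive statistical queries. That model does not contain ours, since an additive classifier uses a separate, unbounded function at each test point. The PU lower bounds of Mansouri and Ben-David (2025) hold for all learners, so they do not separate averaging from optimization.

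**Hashing and other tools:** Random dimension reduction for margin problems goes back to Arriaga and Vempala (1999). Hashing by the largest Gaussian projection appears in Karger et al. (1998) and Eshghi and Rajaram (2008). The exponent $\tan^2(\theta/2)$ for collisions at angle $\theta$, and its optimality for locality-sensitive hashing, are known (Andoni et al., 2015). Our lower bound shows that the same exponent governs signed and unbounded summands, which define no partition. Its geometric input is the theorem of Borell (1985). Testing a linear operator on randomly placed atoms is inspired by the maximal principle of Stein (1961). Our use of Ramsey's theorem is in the spirit of Alon et al. (2019).

## 6 Concluding remarks

A classifier that only compares two sums can compete with every large-margin kernel classifier, in every dimension. It has to be randomized, and the best exponent of its rate is $1/(r^2+1)$ rather than $1/2$.

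Our lower bounds require the summand to be fixed before the data are seen. They do not cover kernels selected by validation, thresholds tuned on both samples, or the least-squares formula of du Plessis et al. (2015), which inverts a data-dependent matrix. For a general kernel, our upper bound assumes that the processes $G_j$ can be sampled. The logarithmic factors remain open. So does the exact exponent when $R_r^*=0$, which lies between $1/r^2$ and $1/(r^2-1)$.

## Appendix A Proofs for Section 3: WMMD classifier with a hashing kernel

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $t\ge0$, we use the bounds
$$
\frac{\varphi(t)}{1+t}\le\bar\Phi(t)\le\frac{3\varphi(t)}{1+t},\qquad\bar\Phi(t)\le e^{-t^2/2}.\tag{3}
$$

### A.1 Proof of Lemma 1

Choose $\tau>0$ with $\bar\Phi(\tau)=(\ln M)/M$. By (3), $\tau\le\sqrt{2\ln M}$ and $e^{-\tau^2/2}\le7(\ln M)^{3/2}/M$. Define
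$$
\ell_j=\mathrm{sign}\big(\tau^{-1}G_j(f)\cos\gamma+b\big).
$$

Fix $(x,y)$ classified with margin. Let $V$ be the span of $f$ and $k_x$, which has dimension at most two. There are independent standard Gaussian vectors $g_j\in V$ with $G_j(f)=\langle g_j,f\rangle$ and $G_j(k_x)=\langle g_j,k_x\rangle$ almost surely. Suppose that
$$
\max_j\langle g_j,k_x\rangle>\tau\qquad\text{and}\qquad\max_j\|g_j\|\le\tau/\cos\gamma.
$$
Then $\tau^{-1}g_{J(x)}\cos\gamma\in\mathrm{Cap}_r(x)$, so $\ell_{J(x)}=y$.

The first condition fails with probability $(1-\bar\Phi(\tau))^M\le1/M$. Since $1/\cos^2\gamma=1+1/(r^2-1)\le4/3$, the second fails with probability at most
$$
Me^{-\tau^2/(2\cos^2\gamma)}\le7^{4/3}(\ln M)^2M^{-1/(r^2-1)}.
$$
The two probabilities sum to at most $\delta_M$. ∎

### A.2 Proof of Theorem 1

Condition on the hash. Put $A_j=\{J=j\}$, $p_j=\pi_+P_+(A_j)$, $q_j=(1-\pi_+)P_-(A_j)$ and $\nu_j=p_j-q_j$. The classifier labels $A_j$ positive when $\hat\nu_j=2\pi_+\hat P_+(A_j)-\hat P_X(A_j)$ is positive. This statistic has mean $\nu_j$ and variance $\sigma_j^2\le5(p_j+q_j)/n$.

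Cell $A_j$ contributes $p_j\wedge q_j$ to the risk, plus $|\nu_j|$ if it receives the worse label. The latter event implies $|\hat\nu_j-\nu_j|\ge|\nu_j|$. Its expected cost is therefore at most each of $|\nu_j|$, $\sigma_j$ and $\sigma_j^2/|\nu_j|$.

By the Cauchy–Schwarz inequality, $\sum_j\sigma_j\le\sqrt{5M/n}$. Alternatively, if $|\nu_j|\ge(p_j+q_j)/3$, the expected cost is at most $15/n$. If not, it is at most $|\nu_j|\le p_j\wedge q_j$. Writing $R_J=\sum_jp_j\wedge q_j$, the conditional expected risk is thus at most
$$
\min\{R_J+\sqrt{5M/n},\ 2R_J+15M/n\}.
$$

Finally, $R_J$ is the smallest risk of any labeling of the cells. Lemma 1 and Fubini's theorem give $\mathbb ER_J\le R_r(f,b)+\delta_M$ for all $(f,b)$. This proves the general bound, and (a) and (b) follow by substitution. ∎

## Appendix B Proofs for Section 4: Lower bounds for additive classifiers

### B.1 Preliminaries for Theorem 2

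We first reduce classification to the comparison of two sums. Fix a probability measure $\mu$ on $\mathcal X$. A *contrast* consists of a random point $u_0$ and random probability measures
$$
Q_1=\lambda_1\mu+D_1,\qquad Q_0=\lambda_0\mu+D_0.
$$
Here $\lambda_1>\lambda_0\ge0$ are constants, and $\mu,D_1,D_0,\delta_{u_0}$ are almost surely mutually singular nonnegative measures. The *advantage* of the contrast is $\Delta=\lambda_1-\lambda_0$.

Given these measures, draw $x_1,\dots,x_N\sim Q_1$ and $x_1',\dots,x_N'\sim Q_0$ independently. For measurable $a:\mathcal X\to\mathbb R$, put
$$
S_1=\sum_ia(x_i),\qquad S_0=\sum_ia(x_i'),\qquad\mathrm{err}_N(a)=\Pr(S_1\le S_0).
$$
The probability includes the randomness of the contrast.

Each contrast defines two random problems $P^1$ and $P^0$ with $\pi_+=1/2$, and a sample size $N$.

- *P-additive case.* The pair $(P_+,P_-)$ is $(Q_1,Q_0)$ under $P^1$ and $(Q_0,Q_1)$ under $P^0$. We set $N=n$.
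- *U-additive case.* Under $P^s$, we take $P_-=Q_s$ and $P_+=\bar\lambda\mu+(1-\bar\lambda)\delta_{u_0}$, where $\bar\lambda=(\lambda_1+\lambda_0)/2$. We let $N\sim\mathrm{Bin}(n,1/2)$.

**Lemma 2 (Reduction to two sums).** *Let $\hat h$ have summand $a$, and let $Z\sim\mu$. Take $Z$, $N$, the seed and the contrast to be independent. Then*
$$
\sum_{s\in\{0,1\}}\mathbb E_{P^s}[R(\hat h)-R_{\rm B}]\ge\frac\Delta4\,\mathbb E\,\mathrm{err}_N(a(Z,\cdot)),
$$
*where the left side is also averaged over the contrast.*

*Proof.* Let $\nu=(P_+-P_-)/2$. Then $R(\hat h)-R_{\rm B}$ is the $|\nu|$-measure of the set where $\hat h$ differs from the Bayes classifier. In every problem, $|\nu|\ge(\Delta/4)\mu$. It therefore suffices to couple the two problems so that $S_1>S_0$ whenever both predictions at $Z$ are Bayes optimal. We use the same seed in both.

In the P-additive case, the problems have the same marginal. Give them the same unlabeled sample, and hence the same threshold $T$. The Bayes label of $Z$ is $+1$ under $P^1$ and $-1$ under $P^0$. Two optimal predictions give $S_1>T\ge S_0$.

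In the U-additive case, give both problems the same positive sample. Give their unlabeled samples the same hidden labels and the same positive points, whose total contribution we call $S'$. There remain $N$ negative points, drawn from $Q_1$ and $Q_0$ respectively. The Bayes label of $Z$ is now $-1$ under $P^1$ and $+1$ under $P^0$. Two optimal predictions give $S_1+S'\ge T>S_0+S'$. If the summand may use the labels, the same argument applies to $a(Z,\cdot,-1)$. ∎

Until Appendix B.4, $\mu$ is the uniform distribution on $\mathbb S^{d-1}$. Fix $\theta\in(0,1.1]$, and put $\varrho=\tan^2(\theta/2)\le1/2$. Let $w$ and $\xi$ be independent standard Gaussian vectors in $\mathbb R^d$, and let
$$
\zeta=w\sin\theta+\xi\cos\theta.
$$
Let $\mu_w$ be the law of $\zeta/\|\zeta\|$ given $w$. Then $\mathbb E\mu_w=\mu$.

We use the following theorem of Borell (1985). Let $\zeta$ and $w$ be jointly Gaussian standard vectors with cross-covariance $\sigma I$, where $0\le\sigma<1$. If Borel sets $A$ and $B$ have Gaussian measures $\bar\Phi(\tau)$ and $\bar\Phi(s)$, then
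$$
\Pr(\zeta\in A,\ w\in B)\le\Pr(\zeta_1>\tau,\ w_1>s).\tag{4}
$$

**Lemma 3 (A tilted distribution cannot always avoid a set).** *If $\mu(A)=p\in(0,1/2]$, then*
$$
\mathbb E\min\{1,\mu_w(A)/p\}\ge c\,p^{\varrho}/\sqrt{\ln(e/p)}.
$$

*Proof.* Let $B=\{w:\mu_w(A)>p\}$. Write $p=\bar\Phi(\tau)$ and $\Pr(w\in B)=\bar\Phi(s)$, with $\tau\ge0$ and $s\in[-\infty,\infty]$. Applying (4) to the cone over $A$ gives
$$
\mathbb E\min\{1,\mu_w(A)/p\}=\Pr(w\in B)+\frac{\Pr(\zeta/\|\zeta\|\in A,\ w\notin B)}p\ge\bar\Phi(s)+\Pr(w_1\le s\mid\zeta_1>\tau).
$$
Put $s_0=\tau\tan(\theta/2)$. If $s\le s_0$, the right side is at least $\bar\Phi(s_0)$.

Suppose that $s>s_0$. Write $w_1=\zeta_1\sin\theta+g\cos\theta$, where $g$ is standard normal and independent of $\zeta_1$. By (3), the hazard rate $\varphi/\bar\Phi$ is at least $(1+\tau)/3$ beyond $\tau$. Hence
$$
\Pr\big(\zeta_1\le\tau+1/(1+\tau)\mid\zeta_1>\tau\big)\ge1-e^{-1/3}\ge1/4.
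$$
We have $s_0-\tau\sin\theta=-s_0\cos\theta$ and $\tan\theta\le2$. So on this event, $g\le-s_0-2/(1+\tau)$ implies $w_1\le s_0$.

In both cases, the expectation is at least $\frac14\bar\Phi(s_0+2/(1+\tau))$. By (3) and $s_0\le\tau$, this is at least $c\,e^{-s_0^2/2}/(1+\tau)$. Finally, $p\le e^{-\tau^2/2}$ gives $e^{-s_0^2/2}\ge p^\varrho$ and $\tau\le\sqrt{2\ln(1/p)}$. ∎

We now define the hard contrasts. Let $u_0,u_1,\dots$ be i.i.d. from $\mu$. Independently of these, draw $w$, and then draw $v_1,v_2,\dots$ i.i.d. from $\mu_w$. Fix a real number $M\in[1,n]$, and set
$$
L=\ln(16n),\qquad\lambda=1/128,\qquad\epsilon=c_0L^{-3/2}\sqrt{M/n},
$$
where $c_0\le1/2$ is a small absolute constant. With $m$ ranging over the powers of two in $[1,n]$, the contrasts are as follows.

| Contrast | $Q_1$ | $Q_0$ | $\Delta$ |
|---|---|---|---|
| $\mathrm I_m$ | $\lambda\mu+\frac{1-\lambda}m\sum_{j=1}^m\delta_{u_j}$ | $\delta_{v_1}$ | $\lambda$ |
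| $\mathrm{II}_m$ | $\lambda\mu+(1-\lambda)\delta_{u_1}$ | $\frac1m\sum_{j=1}^m\delta_{v_j}$ | $\lambda$ |
| $\mathrm{III}$ | $\mu$ | $(1-\epsilon)\mu+\epsilon\delta_{v_1}$ | $\epsilon$ |

There are at most $CL$ of them. In each, $S_1$ and $S_0$ are independent, and every sample point has marginal law $\mu$.

**Lemma 4 (Every summand fails on some contrast).** *Let $n\ge128$ and $n/4\le N\le n$. For every measurable $a:\mathcal X\to\mathbb R$, at least one of the following holds.*

*(i) Some contrast $\mathrm I_m$ or $\mathrm{II}_m$ has $\mathrm{err}_N(a)\ge cM^{-\varrho}L^{-3}$.*

*(ii) We have $M<n$, and contrast $\mathrm{III}$ has $\mathrm{err}_N(a)\ge c/L$.*

*Proof.* **[Step 1] Normalization.** Adding a constant to $a$, or multiplying it by a positive constant, does not change $\mathrm{err}_N(a)$. We may thus assume that $0$ is a median of $a$ under $\mu$.

If $N\mu(a\ne0)\le1/4$, then $S_1=S_0=0$ with probability at least $1/2$, and (i) holds. Otherwise, by continuity, we can rescale $a$ so that $\int(|a|\wedge N)\,d\mu=1/4$. Put $F_+(t)=\mu(a>t)$ and $F_-(t)=\mu(a<-t)$. Both are at most $1/2$ for $t\ge0$, and
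$$
\int_{1/16}^N(F_++F_-)\,dt\ge3/16.\tag{5}
$$

**[Step 2] Two estimates.** For nonnegative random variables $\omega_i$, however dependent, and $s>0$, Markov's inequality gives
$$
\Pr\Big(\sum_i\omega_i\ge s\Big)\le\frac1s\sum_i\mathbb E(\omega_i\wedge s).\tag{6}
$$
We sample from a mixture by first choosing a component, independently of the locations of the atoms.

(E1) In contrasts I and II, the sum of $|a|$ over the draws from the component $\lambda\mu$ is less than $N/64$, except with probability at most $16\lambda=1/8$. This follows from (6).

For $t\in[1/16,N]$, let $m(t)$ be the largest power of two not exceeding $\max\{1,t/32\}$. Then $t/64\le m(t)\le N/32$.

(E2) Let $m=m(t)$. An atom of weight at least $1/(2m)$ is drawn at least $N/(4m)$ times, except with probability at most $1/4$. This follows from Chebyshev's inequality, since the mean count is at least $16$. Moreover, $tN/(4m)\ge N/64$ if $m=1$, and $tN/(4m)\ge8N$ if $m\ge2$.

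Set $\eta=\frac14c_1M^{-\varrho}L^{-3}$, where $c_1\le1/4$ is the absolute constant fixed in Step 4.

**[Step 3] A heavy lower tail.** Suppose that $tF_-(t)\ge\eta$ for some $t\in[1/16,N]$. Use $\mathrm I_m$ with $m=m(t)$, and let $A=\{a<-t\}$. One of $u_1,\dots,u_m$ lies in $A$ with probability at least $\frac12\min\{1,m\mu(A)\}\ge\eta/128$.

Condition on the event that $u_j$ is the first such atom. Each other atom then has a law bounded by $2\mu$. By (6), the sum of $|a|$ over the draws from those other atoms is less than $N$, except with probability at most $1/2$. If $m=1$, there are no such draws.

With conditional probability at least $1-\frac12-\frac18-\frac14=\frac18$, this bound, (E1), and (E2) for $u_j$ all hold. Together they imply $S_1\le0$. Independently, $S_0=Na(v_1)\ge0$ with probability at least $1/2$. Thus $\mathrm{err}_N(a)\ge\eta/2048$, which gives (i).

From now on, assume that $tF_-(t)<\eta$ on $[1/16,N]$. Then
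$$
\int_{1/16}^NF_-\,dt\le\eta L\le1/16.\tag{7}
$$
By (5), $\int_{1/16}^NF_+\,dt\ge1/8$. Since $\int_{1/16}^Ndt/t\le L$, we can fix $t\in[1/16,N]$ such that $A=\{a>t\}$ and $p=\mu(A)$ satisfy
$$
tp\ge1/(8L).\tag{8}
$$

**[Step 4] The case $t\le M$.** Use $\mathrm{II}_m$ with $m=m(t)$. By (8), $mp\ge1/(512L)$ and $p\ge1/(8LM)$. By Lemma 3, one of $v_1,\dots,v_m$ lies in $A$ with probability at least
$$
\tfrac12\mathbb E\min\{1,m\mu_w(A)\}\ge\tfrac12\min\{1,mp\}\,\mathbb E\min\{1,\mu_w(A)/p\}\ge cM^{-\varrho}L^{-2}.
$$
Apply (E2) to the first such atom. With probability at least $c_1M^{-\varrho}L^{-2}$, an atom in $A$ is drawn at least $N/(4m)$ times. This defines $c_1$, which does not depend on $\eta$.

We control the negative terms of $S_0$ without conditioning on this rare event. Apply (6) to $\omega_i=(-a(x_i')-1/16)_+$ with $s=N/2$. By (7), $\mathbb E(\omega_i\wedge s)\le\eta L$. So the negative terms have total magnitude at most $N/2+N/16<N$, except with probability at most $2\eta L=\frac12c_1M^{-\varrho}L^{-2}$.

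It follows that $S_0\ge N/64$ with probability at least $\frac12c_1M^{-\varrho}L^{-2}$. Indeed, when both events hold, $S_0\ge Nt$ if $m=1$, and $S_0\ge8N-N$ if $m\ge2$.

Independently, $a(u_1)\le0$ and (E1) hold together with probability at least $3/8$, and then $S_1\le N/64$. This gives (i).

**[Step 5] The case $t>M$.** Here $M<N\le n$. Use contrast III. Let $I$ be the set of indices for which $x_i'$ comes from the atom $v_1$, and put
$$
W_i=(a(x_i')-a(x_i))\mathbf 1\{i\notin I\}.
$$
These variables are i.i.d. and symmetric. Since $\mu(a\le0)\ge1/2$ and $\epsilon\le1/2$, we have $\Pr(|W_i|>t)\ge p/2$.

The number of indices with $|W_i|>t$ is binomial, with mean at least $Np/2\ge1/(16L)$. By the Paley–Zygmund inequality, it is at least $Np/4$ with probability at least $c/L$. On that event, (8) gives
$$
\sum_iW_i^2\ge t^2Np/4\ge4s^2,\qquad\text{where }s=\sqrt{MN/(128L)}\le N.
$$
Given the magnitudes $|W_i|$, the sum $\sum_iW_i$ is a Rademacher sum. Its fourth moment is at most three times its squared variance. By symmetry and Paley–Zygmund, it is at least half its standard deviation with probability at least $3/32$. Hence $\Pr(\sum_iW_i\ge s)\ge c_2/L$ for an absolute constant $c_2>0$.

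By (6),
$$
\Pr\Big(\sum_{i\in I}(|a(v_1)|+|a(x_i)|)\ge s\Big)\le\frac{\epsilon N}{2s}\le\frac{c_0\sqrt{32}}L.
$$
Choose $c_0$ so that this is at most $c_2/(2L)$. Since $S_0-S_1=\sum_iW_i+\sum_{i\in I}(a(v_1)-a(x_i))$, we obtain $\mathrm{err}_N(a)\ge c_2/(2L)$. This is (ii). ∎

### B.2 Proof of Theorem 2

Set
$$
\kappa=1/\ln n,\qquad\theta=2\gamma+\kappa,\qquad\beta=(\pi-\theta)/2.
$$
For $n\ge C$, we have $\theta\le1.1$. The derivative of $\tan^2$ is less than $2$ on $[0,0.55]$, so $\varrho\le1/(r^2-1)+\kappa$. Therefore
$$
M^{-\varrho}\ge e^{-1}M^{-1/(r^2-1)}\qquad(1\le M\le n).\tag{9}
$$

**[Step 1] The Bayes classifiers have a margin.** For a unit vector $o$, consider the affine function $\langle o,\cdot\rangle-\cos\beta$. By the triangle inequality for angles, it classifies $(x,+1)$ with margin if $\angle(x,o)\le\beta-\gamma$. It classifies $(x,-1)$ with margin if $\angle(x,o)\ge\beta+\gamma$. Note that
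$$
\beta-\gamma=\frac\pi2-\theta+\frac\kappa2,\qquad\beta+\gamma=\frac\pi2-\frac\kappa2.
$$

Consider two standard Gaussian vectors with cross-covariance $\sigma I$, where $0\le\sigma\le0.9$. Apply Bernstein's inequality to their squared norms and their inner product. Their angle is then within $\kappa/2$ of $\arccos\sigma$, except with probability at most $6e^{-cd\kappa^2}\le n^{-3}$. Taking $\sigma=\sin\theta$ and $\sigma=0$ gives two facts, each failing with probability at most $n^{-3}$.

- A draw from $\mu_w$ is at angle at most $\beta-\gamma$ from $w$.
- A draw from $\mu$ is at angle at least $\beta+\gamma$ from an independent direction.

In the U-additive problem $P^1$, the Bayes classifier separates $u_0$ from everything else, and we take $o=u_0$. In all other problems, it separates the atoms $v_j$ from everything else, and we take $o=w/\|w\|$. With the appropriate sign, this gives a pair $(f,b)$ satisfying
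$$
\mathbb E[R_r(f,b)-R_{\rm B}]\le n^{-3},\tag{10}
$$
where the expectation is over the contrast.

**[Step 2] Part (a).** Take $M=n^{(r^2-1)/(r^2+1)}$. By Lemma 4 and (9), for every $a$ and every $N\in[n/4,n]$,
$$
\sum_{\text{contrasts}}\Delta\,\mathrm{err}_N(a)\ge cL^{-3}\min\{M^{-\varrho},\sqrt{M/n}\}\ge cL^{-3}n^{-1/(r^2+1)}.
$$
Sum Lemma 2 over the contrasts, and use $\Pr(N\ge n/4)\ge1/2$. One of the at most $CL$ random problems then has
$$
\mathbb E[R(\hat h)-R_{\rm B}]\ge cL^{-4}n^{-1/(r^2+1)}.
$$
By (10), the same holds with $R_r(f,b)$ in place of $R_{\rm B}$ and a smaller $c$. Some realization of the problem attains at least this average. Since $R_r^*\le R_r(f,b)$, part (a) follows.

**[Step 3] Part (b).** Take $M=n$, so that alternative (i) of Lemma 4 always holds. Modify contrasts I and II as follows. Move the mass of $Q_1$ at angle less than $\beta+\gamma$ from $w$ to $-w/\|w\|$. Move the mass of $Q_0$ at angle more than $\beta-\gamma$ from $w$ to $w/\|w\|$.

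The two resulting P-additive problems still share a marginal, and both have $R_r^*=0$. Their marginal dominates the restriction of $(\lambda/2)\mu$ to the unmoved points. By Step 1, neither $Z$ nor any of the $2n$ points $x_i,x_i'$ is moved, except with probability at most $3n^{-2}$. The coupling of Lemma 2 thus shows that the two expected risks sum to at least
$$
\frac\lambda2\big(\mathbb E\,\mathrm{err}_n(a(Z,\cdot))-3n^{-2}\big),
$$
where $\mathrm{err}_n$ refers to the unmodified contrast. Sum over contrasts I and II, apply Lemma 4 and (9), and select a realization as in Step 2. Its expected risk is at least $cL^{-4}n^{-1/(r^2-1)}$. ∎

### B.3 Proof of Corollary 2

Apply Theorem 2(b) with a parameter $r'\ge2$, and let $\gamma,\theta,\beta$ be the corresponding angles. For the distribution constructed there, one choice of sign in
$$
g(x)=\pm\frac{\langle w/\|w\|,x\rangle-\cos\beta\cos\gamma}{\sin\beta\sin\gamma}
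$$
gives $Yg(X)\ge1$ almost surely. Its slope $s$ and intercept $b$ satisfy, as $n\to\infty$,
$$
s^2=\frac{r'^2}{\cos^2(\theta/2)}\to\frac{r'^4}{r'^2-1}\le r'^2+\frac43,\qquad|b|=\frac{\tan(\theta/2)}{\tan\gamma}\to1.
$$

For the first kernel, $\|g\|^2\le s^2r/(r-1)+b^2r$. With $r'=r-2$, the limit of this bound is less than $r^2$.

On the sphere, the Gaussian kernel equals $e^{-1}(1+\langle x,x'\rangle)$ plus a positive semidefinite kernel. Hence $\|g\|^2\le e(s^2+b^2)$. With $r'^2=r^2/e-3$, the limit is again less than $r^2$.

In both cases $g\in\mathcal H_{k,r}$ for large $n$, and $\alpha=1/(r'^2-1)$. ∎

### B.4 Proof of Theorem 3

**[Step 1] A homogeneous set.** Reserve one standard basis vector as $u_0$, and order the others. Write $a_z=a(z,\cdot)$. Color each triple $x_0<z<x$ according to whether
$$
a_z(x)\ge a_z(x_0).\tag{11}
$$
By Ramsey's theorem, there is an arbitrarily large monochromatic set when $d$ is large. After reversing the order if necessary, (11) holds throughout that set.

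Next, color its quadruples $x_0<z<x<x'$ according to whether
$$
a_z(x)-a_z(x_0)\le(1+1/n)\big(a_z(x')-a_z(x_0)\big),\tag{12}
$$
and pass to a large monochromatic subset. If (12) fails there, keep only every $q$th point, where $q\ge1$ and $(1+1/n)^q\ge n$. Chaining through the discarded points gives, for all remaining quadruples,
$$
a_z(x)-a_z(x_0)\ge n\big(a_z(x')-a_z(x_0)\big).\tag{13}
$$

Call the final set $\Omega$, and let $v=\max\Omega$. Let $\mu$ be uniform on $\Omega\setminus\{\min\Omega,v\}$. Choose $d_0(n)$ so large that $2n+1$ draws from $\mu$ are distinct with probability at least $6/7$. Fix $1\le N\le n$. We condition on $z=Z$ and all draws from $\mu$ being distinct, so that their relative order is uniformly random.

**[Step 2] The case (12).** Take $Q_1=\mu$ and $Q_0=\delta_v$. With probability at least $1/2$, some sample point $x_0$ lies to the left of $z$. Put $g=a_z(v)-a_z(x_0)\ge0$.

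In the sum $\sum_i(a_z(x_i)-a_z(v))$, this point contributes $-g$. Every other point to the left contributes at most $0$, by (11). Every point to the right contributes at most $g/n$, by (12). Hence $S_1\le S_0$.

**[Step 3] The case (13).** Take $Q_1=\mu$ and $Q_0=(\mu+\delta_v)/2$. Let $B\sim\mathrm{Bin}(N,1/2)$ count the points $x_i'$ drawn from $\mu$. With probability $\mathbb E[B/(N+B+1)]\ge1/6$, the first sample point $x^*$ to the right of $z$ is one of these.

Let $x_0$ minimize $a_z$ over the points of $\Omega$ to the left of $z$, and put $g=a_z-a_z(x_0)$. By (11), $g\ge0$ on $\Omega\setminus\{z\}$. If $x_i>z$, then $g(x_i)\le g(x^*)/n$ by (13). If $x_i<z$, then $g(x_i)\le g(v)\le g(x^*)/n$ by (11) and (13). Thus
$$
\sum_ig(x_i)\le g(x^*)\le\sum_ig(x_i'),
$$
and again $S_1\le S_0$.

**[Step 4] Conclusion.** In both cases, $\Delta\ge1/2$ and $\mathbb E\,\mathrm{err}_N(a_Z)\ge1/7$. The latter also holds for $N=0$. By Lemma 2, one of the two problems has $\mathbb ER(\hat h)-R_{\rm B}\ge1/112$.

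Its Bayes classifier separates a single basis vector $o\in\{v,u_0\}$ from the other points of the support. One of the functions $\pm(\langle o,\cdot\rangle-1/\sqrt2)$ does so with angular margin $\pi/4\ge\gamma$. Hence $R_r^*=R_{\rm B}$. ∎
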